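# On the convergence of Hamiltonian Monte Carlo beyond exponential and Gaussian tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under side conditions on the potential $U$, leapfrog Hamiltonian Monte Carlo is known to lose geometric ergodicity when the target has tails lighter than Gaussian or heavier than exponential. We examine how far these negative results can be taken.

When $\|\nabla U(x)\|/\|x\|\to\infty$, we bound the distance to equilibrium from below for every fixed palindromic splitting integrator and every target-preserving rule for the number of steps. Under a weak growth condition on the Hessian, position-independent rules essentially attain the bound. The rate is set by the first sub-step of the integrator. Leapfrog then has no polynomial rate, whereas position Verlet converges faster than every polynomial and obeys a central limit theorem.

We also show that no condition on tail weight alone can replace the light-tail assumption, and that the bounded gradient assumption for heavy tails cannot be dropped. For each step-size we construct two smooth one-dimensional targets. The first has arbitrarily light tails, and leapfrog with at most three steps is uniformly ergodic. The second has no finite moments, and leapfrog with at most four steps is geometrically ergodic. On neither is the one-step method geometrically ergodic at any step-size.

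## 1. Introduction

Hamiltonian Monte Carlo (HMC) samples a density $\pi(x)\propto e^{-U(x)}$ on $\mathbb R^d$ by drawing a momentum $p\sim N(0,I)$ and approximating the flow of $H(x,p)=U(x)+\|p\|^2/2$. Livingstone, Betancourt, Byrne and Girolami [11] studied when the resulting chain is geometrically ergodic. For $U(x)=\alpha|x|^\beta$ and a position-independent number of leapfrog steps, their answer is $1\le\beta\le2$ (with a small step-size if $\beta=2$). The same range is found for the Metropolis-adjusted Langevin algorithm (MALA), which is the one-step case. They conclude informally that extra steps do not create geometric ergodicity.

Their negative result [11, Theorem 2.2] has two parts. One assumes a superlinear gradient and two conditions that limit oscillation. The other assumes a bounded gradient and no exponential moments. We ask how slow the convergence really is in the first case, and whether the assumptions on the gradient are needed in either.

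For the first question it is useful to vary the integrator. Define the *drift* and the *kick*
$$D_a(x,p)=(x+ap,\,p),\qquad K_b(x,p)=(x,\,p-b\nabla U(x)).$$
A *splitting integrator* $\Phi$ is a palindromic composition of alternating drifts and kicks, with at least one of each and fixed non-zero real coefficients. The two simplest are *leapfrog*, $K_{\varepsilon/2}D_\varepsilon K_{\varepsilon/2}$, and *position Verlet*, $D_{\varepsilon/2}K_\varepsilon D_{\varepsilon/2}$. Each uses one new gradient per step. We set
$$w(x):=\begin{cases}|b|\,\|\nabla U(x)\| &\text{if $\Phi$ begins with $K_b$ (kick-first)},\\ \|x\|/|a| &\text{if $\Phi$ begins with $D_a$ (drift-first)}.\end{cases}$$
This turns out to be the momentum needed to escape from a distant point $x$. The momentum must either cancel the first kick, or carry the particle towards the centre before any gradient is evaluated.

We consider two classes of transition kernel.

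* A *standard kernel* draws $p\sim N(0,I)$ and, independently, $L\ge1$ from a fixed law $\mathfrak L$. It proposes the position of $\Phi^L(x,p)$ and accepts with probability $1\wedge\exp\{H(x,p)-H(\Phi^L(x,p))\}$. Such kernels are $\pi$-reversible.
* An *orbit kernel* is any $\pi$-invariant kernel that draws $p\sim N(0,I)$ and moves to the position of $\Phi^L(x,p)$, where $L\in\mathbb Z$ is chosen by an arbitrary randomised rule depending on $(x,p)$.

A rejection corresponds to $L=0$, so standard kernels are orbit kernels. So are the versions of the No-U-Turn Sampler (NUTS) in [8, 9].

### 1.1 Literature review

Failure of geometric ergodicity under light tails was proved for MALA by Roberts and Tweedie [20], for HMC in [11] and its corrigendum, and for NUTS by Gruffaz et al. [8]. Other kinetic energies are treated in [12]. These results do not say which rate replaces the geometric one. Bou-Rabee and Hairer [3] show that MALA converges geometrically up to a remainder that is exponentially small as the step-size shrinks, but which does not vanish with the number of iterations. Further sufficient conditions for geometric ergodicity of HMC are in [6].

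Splitting integrators are surveyed in [4]. Leapfrog is generally preferred to position Verlet.

Several of our tools are borrowed. Lemma 5.2 sharpens the unstable-trajectory argument of [11, Lemmas 5.15–5.16]. Rejection probabilities were used to obstruct central limit theorems in [16] and to bound convergence rates from below in [5]. Degree theory was applied to the irreducibility of HMC in [6]. Our upper bound combines a weak Poincaré inequality, as in [2], with Nummelin splitting [15]. The examples use the familiar resonance of leapfrog on the harmonic oscillator, which appears in the supplement to [11] as an obstacle to irreducibility.

### 1.2 Notation

Throughout, $U\in C^1(\mathbb R^d)$ and $U\ge0$. We write $\pi(f)=\int f\,d\pi$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\pi)$. Total variation is $\|\mu\|_{TV}=\sup_{|f|\le1}|\mu(f)|$. For a kernel $P$ put
$$\Delta_n(x):=\|P^n(x,\cdot)-\pi\|_{TV},\qquad \tau(t):=\pi(w>t),\qquad t_n:=\sqrt{2\log n}.$$
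The chain is *geometrically ergodic* if $\Delta_n(x)\le M(x)\varrho^n$ for some $\varrho<1$ and some $\pi$-a.e. finite $M$. It is *uniformly ergodic* if $M$ can be taken constant. Constants $c,C>0$ may change from line to line.

## 2. Overview of main results

The results on rates use the following assumptions.

**A1** *$\|\nabla U(x)\|/\|x\|\to\infty$ as $\|x\|\to\infty$.*

**A2** *$U\in C^2$ and $\log(1+\|\nabla^2U(x)\|)=o(\|\nabla U(x)\|^2)$ as $\|x\|\to\infty$.*

Assumption **A1** is condition (17) of [11]. Given **A1**, assumption **A2** holds whenever the Hessian grows at most exponentially. No convexity is required.

**Theorem 2.1.** *Assume **A1**. Let $P$ be an orbit kernel for any splitting integrator, and let $\eta>0$.*

*(i) For $\pi$-a.e. $x$ and all sufficiently large $n$,*
$$\Delta_n(x)\ge\tau\big((1+\eta)t_n\big).$$

*(ii) Suppose $f\in L^2(\pi)$ satisfies $f\ge\pi(f)+c$ outside a compact set, with $c>0$. Then for the stationary chain and all sufficiently large $n$,*
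$$\mathbb E\Big(\frac1n\sum_{i=0}^{n-1}f(X_i)-\pi(f)\Big)^2\ge\frac{c^2}2\,\tau\big((1+\eta)t_n\big).$$

**Theorem 2.2.** *Assume **A1** and **A2**. Let $P$ be a standard kernel for any splitting integrator, and let $\eta\in(0,1)$. There is a $C<\infty$ such that for $\pi$-a.e. $x$ and all sufficiently large $n$,*
$$\Delta_n(x)\le C\big\{\tau\big((1-\eta)t_n\big)+\exp(-n^\eta)\big\}.$$

Neither rate involves the number of steps, the order of the integrator or any coefficient except the first. The two types of integrator behave very differently.

**Corollary 2.3.** *Assume **A1**.*

*(i) Let $P$ be an orbit kernel for a kick-first integrator. For $\pi$-a.e. $x$ there is no $\kappa>0$ with $\Delta_n(x)=O(n^{-\kappa})$. The same is true of the mean squared error in Theorem 2.1(ii).*

*(ii) Let $P$ be a standard kernel for a drift-first integrator, and assume **A2**. Then $\Delta_n(x)=O(n^{-\kappa})$ for every $\kappa>0$ and $\pi$-a.e. $x$. If $f\in L^{2+\delta}(\pi)$ for some $\delta>0$, the stationary chain obeys a $\sqrt n$-central limit theorem for $f$ with finite asymptotic variance.*

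Part (i) removes the oscillation conditions (18) and (19) from [11, Theorem 5.14], allows position-dependent integration times, and excludes polynomial as well as geometric rates. For the exponential family we obtain the exact constant in the exponent.

**Corollary 2.4.** *Let $U\in C^2$ equal $\alpha\|x\|^\beta$ outside a ball, with $\alpha>0$ and $\beta>2$. For every standard kernel with step-size $\varepsilon$ and $\pi$-a.e. $x$,*
$$-\log\Delta_n(x)\sim\begin{cases}\alpha\left(\dfrac{8\log n}{\alpha^2\beta^2\varepsilon^2}\right)^{\beta/(2\beta-2)}&\text{for leapfrog},\\[3mm] \alpha\left(\dfrac{\varepsilon^2\log n}{2}\right)^{\beta/2}&\text{for position Verlet}.\end{cases}$$

For a quartic potential the two exponents have orders $(\log n)^{2/3}$ and $(\log n)^2$.

Our last result shows that the weight of the tails does not by itself prevent geometric ergodicity.

**Theorem 2.5.** *Fix $\varepsilon>0$, and consider standard leapfrog kernels on $\mathbb R$ with this step-size.*

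*(i) For every locally bounded $F:[0,\infty)\to\mathbb R$ there is an even $U\in C^\infty$, increasing on $[0,\infty)$, with $U(x)\ge F(|x|)$ for large $|x|$, such that the chain is uniformly ergodic whenever $\mathfrak L$ charges each of $1,2,3$.*

*(ii) There is a $U\in C^\infty$ with $\int|x|^\kappa\pi(dx)=\infty$ for every $\kappa>0$, such that the chain is geometrically ergodic whenever $\mathfrak L$ charges each of $1,2,3,4$.*

*For both targets, MALA fails to be geometrically ergodic at every step-size.*

No theorem of [11] is contradicted. The examples do show that the informal equivalence between HMC and MALA cannot be made into a theorem for all smooth targets, at either end of the range of tails.

## 3. Preliminaries

We use the following published results.

**Proposition 3.1** ([14, Chapters 15–16]). *Let $P$ be $\pi$-invariant, irreducible and aperiodic, with compact sets small. Suppose $V\ge1$ is continuous, $PV/V$ is bounded, and $\limsup_{\|x\|\to\infty}PV(x)/V(x)<1$. Then $P$ is geometrically ergodic. If instead $P^m(x,\cdot)\ge c\nu$ for all $x$, for some $m$ and some probability measure $\nu$, then $P$ is uniformly ergodic.*

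**Proposition 3.2.** *(a) A Metropolis–Hastings chain with non-atomic target is not geometrically ergodic if its rejection probability has essential supremum one* [19]. *(b) A reversible geometrically ergodic chain has a spectral gap* [17, 18]. *In particular $\pi(A)^{-1}\int_AP(x,A^c)\pi(dx)$ is bounded away from zero over sets with $0<\pi(A)\le1/2$.*

**Proposition 3.3** ([10]). *Consider a stationary, ergodic, reversible chain and a centred $f\in L^2(\pi)$. If $\langle f,g\rangle^2\le C\langle g,(I-P)g\rangle$ for all $g\in L^2(\pi)$, then $f$ obeys a $\sqrt n$-central limit theorem with finite asymptotic variance.*

**Proposition 3.4** (Krasnosel'skii; see [1]). *If $U\in C^1(\mathbb R^d)$ tends to infinity at infinity and $\nabla U\neq0$ outside a compact set, then $\nabla U$ has Brouwer degree one on every sufficiently large ball centred at the origin.*

## 4. Trajectories of splitting integrators

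Merging adjacent maps of the same type gives, for $L\ge1$,
$$\Phi^L=K_b\,D_{a_l}K_{b_l}\cdots D_{a_1}K_{b_1}D_{a_0}\,K_b .$$
In the kick-first case $b\ne0$ and $l\ge0$. In the drift-first case we put $b=0$, and then $l\ge1$ and $a_0=a$. Each $a_k$ and $b_k$ is a coefficient of $\Phi$ or twice its first coefficient. So there is a $\Lambda\ge1$, independent of $L$, such that all non-zero coefficients have modulus in $[1/\Lambda,\Lambda]$.

Starting from $z_0=x$ and $v_0=p-b\nabla U(x)$, the trajectory satisfies
$$z_{k+1}=z_k+a_kv_k\quad(0\le k\le l),\qquad v_k=v_{k-1}-b_k\nabla U(z_k)\quad(1\le k\le l).\tag{1}$$
It ends at $x'=z_{l+1}$ with momentum $p'=v_l-b\nabla U(x')$. Since $\Phi$ is palindromic, $\Phi^{-L}(x,p)$ and $\Phi^L(x,-p)$ have the same position.

## 5. Results for a superlinear gradient

Assumption **A1** holds throughout this section. The function $w$ is then continuous and tends to infinity at infinity. In the kick-first case $\|x\|=o(w(x))$.

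**Lemma 5.1.** *$U(x)/\|x\|^2\to\infty$ as $\|x\|\to\infty$.*

*Proof.* Let $r=\|x\|/2$, and let $y$ minimise $U(y)+(U(x)+1)\|y-x\|^2/r^2$. Comparison with $y=x$ gives $\|y-x\|<r$, so $\|y\|>r$. The first-order condition gives $\|\nabla U(y)\|\le2(U(x)+1)/r$. Hence
$$\frac{2(U(x)+1)}{r^2}\ge\frac{\|\nabla U(y)\|}{\|y\|}\to\infty.\qquad\square$$

### 5.1 Lower bounds

A momentum slightly smaller than $w(x)$ cannot bring the particle inwards, however long it is integrated.

**Lemma 5.2.** *For each $\delta\in(0,1)$ there is a $t_*<\infty$ with the following property. If $w(x)\ge t_*$ and $\|p\|\le(1-\delta)w(x)$, then for every $L\in\mathbb Z$ the position $x'$ of $\Phi^L(x,p)$ satisfies $w(x')\ge w(x)$.*

*Proof.* We may take $L\ge1$. Put $t=w(x)$, $Q=4\Lambda/\delta$ and $N=4\Lambda^3/\delta$.

In the kick-first case $\delta t\le\|v_0\|\le2t$, so $\|z_1\|\ge\delta t/\Lambda-\|x\|$. In the drift-first case $\|v_0\|\le t$ and $\|z_1\|\ge\delta\|x\|\ge\delta t/\Lambda$. In both cases, for large $t$,
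$$\|z_1\|\ge\frac{\delta t}{2\Lambda},\qquad\|v_0\|\le Q\|z_1\|.$$
Increase $t_*$ so that $\|\nabla U(z)\|\ge\Lambda(N+Q)\|z\|$ whenever $\|z\|\ge\delta t_*/(2\Lambda)$.

Suppose $1\le k\le l$, $\|z_k\|\ge\|z_1\|$ and $\|v_{k-1}\|\le Q\|z_k\|$. Then (1) gives $\|v_k\|\ge N\|z_k\|$. Since $N\ge2\Lambda$,
$$\|z_{k+1}\|\ge\frac{\|v_k\|}\Lambda-\|z_k\|\ge\frac{\|v_k\|}{2\Lambda}\ge\frac N{2\Lambda}\|z_k\|.$$
Both hypotheses therefore pass to $k+1$.

In the drift-first case $l\ge1$, so $w(x')\ge N\|z_1\|/(2\Lambda^2)\ge t$. In the kick-first case $\|x'\|\ge\|z_1\|$, so $w(x')\ge N\|z_1\|\ge t$. $\square$

*Proof of Theorem 2.1.* Choose $\delta>0$ with $\gamma:=(1-\delta)^3(1+\eta/2)^2>1$, and write $A(t)=\{w>t\}$. By Lemma 5.2 and the Gaussian tail bound, for $t\ge t_*$,
$$\sup_{x\in A(t)}P(x,A(t)^c)\le\mathbb P\big(\|p\|>(1-\delta)t\big)\le Ce^{-(1-\delta)^3t^2/2}.\tag{2}$$

(i) Let $A_k=A((1+\eta/2)t_{2^k})$. Let $g_k(x)$ be the probability that the chain started at $x$ passes from $A_k^c$ to $A_k$ during its first $2^k$ transitions. In stationarity, entering $A_k$ and leaving $A_k$ are equally likely. So (2) gives, for large $k$,
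$$\pi(g_k)\le C\,2^{k}\,2^{-\gamma k}\,\pi(A_k).$$
It follows that $\sum_kg_k(x)/\pi(A_k)<\infty$ for $\pi$-a.e. $x$.

Fix such an $x$. For large $k$ we have $x\notin A_k$ and $g_k(x)\le\pi(A_k)/2$. For $2^{k-1}<n\le2^k$ and $k$ large, therefore,
$$\Delta_n(x)\ge2\{\pi(A_k)-P^n(x,A_k)\}\ge\pi(A_k)\ge\tau((1+\eta)t_n).$$

(ii) Let $A=A((1+\eta)t_n)$. By (2), the stationary chain has $X_0,\dots,X_{n-1}\in A$ with probability at least $(1-Cn^{1-\gamma})\pi(A)$. For large $n$ the error is at least $c$ on this event. $\square$

### 5.2 Upper bounds

We next show that a momentum of size about $w(x)$ is enough to reach the centre in one iteration. Let $\nu$ be the uniform distribution on the unit ball $B$.

**Lemma 5.3.** *Assume **A2**, and let $P$ be a standard kernel. For every $\eta>0$ there is a $c>0$ such that, for all $x$,*
$$P(x,\cdot)\ge s(x)\nu(\cdot),\qquad s(x):=c\,e^{-(1+\eta)w(x)^2/2}.\tag{3}$$

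*Proof.* Fix an $L$ charged by $\mathfrak L$, and let $\Psi(p)$ be the position of $\Phi^L(x,p)$. Fix $z_0=x$ and $z_{l+1}\in B$. By (1), trajectories joining these points correspond to solutions $(z_1,\dots,z_l)$ of
$$b_k\nabla U(z_k)=\theta\Big(\frac{z_k-z_{k-1}}{a_{k-1}}-\frac{z_{k+1}-z_k}{a_k}\Big),\qquad1\le k\le l,\tag{4}$$
with $\theta=1$. The initial and final momenta are
$$p=\frac{z_1-x}{a_0}+b\nabla U(x),\qquad p'=\frac{z_{l+1}-z_l}{a_l}-b\nabla U(z_{l+1}).\tag{5}$$

*Existence.* If $l=0$ there is nothing to solve. Otherwise choose $R_0\ge1$ such that $\|\nabla U(z)\|>4\Lambda^2\|z\|$ for $\|z\|\ge R_0$. Consider a solution of (4) with $\theta\in[0,1]$, and put $m=1\vee\|x\|$ and $r=\max_{1\le k\le l}\|z_k\|$. Then $\|\nabla U(z_k)\|\le4\Lambda^2(m\vee r)$. If $r\ge m$, applying this at a maximising index gives $r<R_0$. In every case, then,
$$r\le R_0m,\qquad\|\nabla U(z_k)\|\le4\Lambda^2R_0m\quad(1\le k\le l).\tag{6}$$
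So on a product of large balls the degree of the system (4) does not depend on $\theta$. At $\theta=0$ it is $\pm1$, by Lemma 5.1, Proposition 3.4 and the product formula. A solution therefore exists at $\theta=1$, and the range of $\Psi$ contains $B$.

*Estimates.* The following hold as $\|x\|\to\infty$, uniformly over $p\in\Psi^{-1}(B)$. By (6) and **A1**, $\|z_k\|=o(\|x\|)$ for $1\le k\le l$. Then (5) gives
$$\|p\|\le(1+o(1))w(x),\qquad\|p'\|=O(\|x\|).$$
The final energy is $O(\|x\|^2)$, so by Lemma 5.1 the proposal is accepted with probability one. The chain rule, (6) and **A2** give
$$|\det\nabla\Psi(p)|\le C\prod_{k=1}^l(1+\|\nabla^2U(z_k)\|)^d\le e^{o(\|x\|^2)}\le e^{o(w(x)^2)}.$$
For $x$ in a bounded set, (5) and (6) show that $p$, the final energy and the determinant are all bounded.

For Borel $A\subset B$ the area formula gives $\mathrm{Leb}(A)\le\int_{\Psi^{-1}(A)}|\det\nabla\Psi|$. This bounds $\mathrm{Leb}(\Psi^{-1}(A))$ from below. Multiplying by the lower bounds on the Gaussian density and on the acceptance probability yields (3). $\square$

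*Proof of Theorem 2.2.* With $s$ as in (3), define
$$\phi(u):=\inf_{0<\sigma\le1}\big\{e^{-u\sigma/2}+\pi(s<\sigma)\big\}.$$
This function is positive and non-increasing, and it tends to zero.

*Step 1: the chain started from $\nu$.* Let $f$ be centred, with oscillation at most $D$. Reversibility, the bound $P^2(x,\cdot)\ge s(x)\nu P$ and Jensen's inequality give
$$\|f\|_2^2-\|Pf\|_2^2=\frac12\iint(f(x)-f(y))^2\pi(dx)P^2(x,dy)\ge\frac12\int s\,(f-\nu Pf)^2d\pi.$$
The right-hand side is at least $\frac\sigma2\{\|f\|_2^2-D^2\pi(s<\sigma)\}$. Since $P$ does not increase oscillation, iteration gives $\|P^nf\|_2^2\le D^2\phi(n)$.

The density $g=d\nu/d\pi$ is bounded, and $\nu P^{2n}f=\langle P^n(g-1),P^nf\rangle$. Hence
$$\|\nu P^{2n}-\pi\|_{TV}\le C\phi(n).\tag{7}$$

*Step 2: the first regeneration.* Let $R(x,\cdot)=P(x,\cdot)-s(x)\nu$. Realise the chain so that from $x$ it *regenerates*, meaning that it draws its next state from $\nu$, with probability $s(x)$. Then $\psi_n:=R^n1$ is the probability of no regeneration in $n$ steps.

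In stationarity, the probability that at least half of $X_0,\dots,X_{n-1}$ have $s<\sigma$ is at most $2\pi(s<\sigma)$. The probability that the first $\lceil n/2\rceil$ visits to $\{s\ge\sigma\}$ all fail to regenerate is at most $e^{-n\sigma/2}$. Thus $\pi(\psi_n)\le2\phi(n)$.

The identity $\pi R=\pi-\pi(s)\nu$ now gives
$$\pi=\pi(s)\sum_{j\ge0}\nu R^j,\qquad \pi(s)\,n\,\nu(\psi_{2n})\le\pi(s)\sum_{j\ge n}\nu(\psi_j)=\pi(\psi_n)\le2\phi(n).$$
Also $\nu R^j(\psi_{2n})\le\nu(\psi_{2n})$. The series $\sum_k\psi_{2^{k+1}}/\phi(2^k)$ is therefore integrable under every $\nu R^j$, and so is finite $\pi$-a.e. In particular, for $\pi$-a.e. $x$ and all large $k$,
$$\psi_{2^{k+1}}(x)\le\phi(2^k).\tag{8}$$

*Step 3: conclusion.* Given large $n$, choose $N=2^{k+1}$ with $3N\le n<6N$. Decomposing at the first regeneration and using (7) and (8),
$$\Delta_n(x)\le\Delta_{3N}(x)\le2\psi_N(x)+\|\nu P^{2N}-\pi\|_{TV}\le C\phi(n/12).$$
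On $\{w\le(1-\eta)t_n\}$ we have $s\ge cn^{-(1-\eta^2)(1-\eta)}$, which exceeds $24n^{\eta-1}$ for large $n$. Taking $\sigma=24n^{\eta-1}$ in the definition of $\phi$ completes the proof. $\square$

### 5.3 Kick-first and drift-first integrators

*Proof of Corollary 2.3.* (i) By Theorem 2.1, either polynomial bound would give $\tau(2t_n)=O(n^{-\kappa})$. Monotonicity would then give $\tau(t)\le Ce^{-\kappa t^2/8}$, so that $J:=\pi(e^{\lambda\|\nabla U\|^2})<\infty$ for some $\lambda>0$.

Let $m(r)=\pi(B+re)$, where $e$ is a unit vector. Differentiating under the integral and applying Jensen's inequality,
$$|m'(r)|\le\int_{B+re}\|\nabla U\|\,d\pi\le m(r)\sqrt{\lambda^{-1}\log(J/m(r))}.$$
Thus $\sqrt{\log(J/m(r))}$ is Lipschitz, and $-\log m(r)=O(r^2)$. This contradicts Lemma 5.1.

(ii) Here $w=\|x\|/|a|$, so Lemma 5.1 gives $\tau(t)=O(e^{-Kt^2})$ for every $K$. The rate follows from Theorem 2.2. It also follows that $1/s$ has all moments, so $\pi(f^2/s)<\infty$ by Hölder's inequality. For centred $f$ and $g\in L^2(\pi)$, Cauchy–Schwarz and (3) give
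$$\langle f,g\rangle^2=\langle f,g-\nu g\rangle^2\le\pi(f^2/s)\int s\,(g-\nu g)^2d\pi\le2\pi(f^2/s)\,\langle g,(I-P)g\rangle.$$
Proposition 3.3 applies. $\square$

*Proof of Corollary 2.4.* Both assumptions hold, and $-\log\pi(\|x\|>r)\sim\alpha r^\beta$. For large $\|x\|$ we have $w(x)=\varepsilon\alpha\beta\|x\|^{\beta-1}/2$ for leapfrog and $w(x)=2\|x\|/\varepsilon$ for position Verlet. Substitute into Theorems 2.1 and 2.2, and let $\eta\downarrow0$ along a sequence. $\square$

## 6. Results for an oscillating gradient

We now prove Theorem 2.5. Replacing $U(x)$ by $U(x/\varepsilon)$ reduces the problem to $\varepsilon=1$. We specify the potential through
$$\Gamma(x):=2x-U'(x).$$
The leapfrog positions and the final momentum then satisfy
$$x_1=\tfrac12\Gamma(x_0)+p,\qquad x_{k+1}=\Gamma(x_k)-x_{k-1},\qquad p_L=\tfrac12\Gamma(x_L)-x_{L-1}.\tag{9}$$
These formulas hold in any translated or reflected coordinate, provided $\Gamma$ is defined in that coordinate.

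Accepted moves with $L=1$ have a positive continuous density. The chains below are therefore irreducible and aperiodic, and compact sets are small.

A *cell* is an interval $[j,j+1]$ with $j\in\mathbb Z$. We build $\Gamma$ from two kinds of piece.

* Put $\mu=10^{-4}$. Fix a smooth $\chi$ with $0\le\chi\le1$, supported on an interval of length $2\mu$ and equal to one on an interval of length $\mu$. A *bump of value $v$* is a translate of $v\chi$. Its *slot* is the corresponding interval of length $\mu$, on which it equals $v$. Bumps are always given disjoint supports.
* A *ramp of height $S$* is an interval with an affine parametrisation $\rho(u)$, for $u$ between $0$ and $S$, on which $|\Gamma(\rho(u))-u|\le1$. The height may be negative. The tolerance allows $\Gamma$ to be smooth at the ends. Extend $\rho$ affinely to $\mathbb R$, and call $\rho(j)+\rho(2j)$ the *return value* of the ramp for the cell $[j,j+1]$.

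A particle starting on a ramp receives only half a kick. The next lemma brings it back to the point of the ramp at which a full kick cancels this.

**Lemma 6.1.** *Let $x_0=\rho(u)$ lie on a ramp, with $|u|\ge6$, and let $j=\lfloor u/2\rfloor$. Suppose that $x_1\in[j,j+1]$ and that $\Gamma(x_1)$ is the return value. Then $|p|\le3/2$, the point $x_2$ lies on the ramp, and $|x_3|\le4$.*

*Proof.* The bound on $p$ follows from (9). Since $\rho$ is affine,
$$x_2=\rho(j)+\rho(2j)-\rho(u)=\rho(3j-u).$$
The number $3j-u\in(u/2-3,u/2]$ lies between $0$ and $u$, so $x_2$ is on the ramp. Finally, $x_3=\Gamma(x_2)-x_1$ differs by at most one from $(2j-u)+(j-x_1)\in[-3,0]$. $\square$

In both constructions, sending $x_1$ into a slot at bounded distance from $\Gamma(x_0)/2$ restricts $p$ to an interval of length $\mu$ within a bounded set. This has probability bounded below uniformly in $x_0$.

### 6.1 Light tails

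*Construction.* Choose integers $S_4\ge10$ and $S_{n+1}\ge S_n^3$. Let $\Gamma$ be smooth and odd, with $\Gamma=0$ on $[-4,4]$. On the cell $[n,n+1]$, for $n\ge4$, define it as follows.

* On the first half, $\Gamma=0$.
* On the third quarter, $\Gamma\le0$. It consists of two ramps of length $1/8$ and height $-S_n$, one descending from zero and one returning to zero.
* The last quarter contains bumps, and $\Gamma=0$ between them.

It is convenient to list the bumps on the negative axis. Each cell $[j,j+1]$ with $j\le-5$ has bumps of values $\pm2$ and $\pm5/2$. For every $n\ge6$ with $S_{n-2}\le|j|<S_n$, it also has bumps with the return values of the two ramps in $[n,n+1]$. At most two values of $n$ qualify, so a cell has at most eight bumps.

These return values lie in $[2n,2n+2]$, and so their mirror images on the positive axis are negative. Thus $\Gamma\le5/2$ on $(0,\infty)$. With $U(0)=0$, the potential is even and increasing on $[0,\infty)$, and
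$$U(x)\ge x^2-\tfrac52|x|,\qquad U(n+1)-U(n)\ge S_n/8-1.\tag{10}$$
Taking $S_n$ to grow fast enough gives $U(x)\ge F(|x|)$ for large $|x|$. Since $S_n\ge n$, all bumps in the cell $[i,i+1]$ have modulus at most $2i+8$.

*Proof of Theorem 2.5(i).* Suppose first that $\Gamma(x_0)=0$. One step with $p\in[-1,1]$ gives $x_1=p$ and $p_1=-x_0$. The energy increases by at most $1+x_0^2/2-U(x_0)$, which is bounded above by (10). Hence $P(x_0,\cdot)\ge c\nu$ on $\{\Gamma=0\}$, where $\nu$ is uniform on $[-1,1]$.

By Proposition 3.1 it now suffices to show that $P(x_0,\{\Gamma=0\})\ge c$ for all $x_0$. On compact sets this follows from the moves with $L=1$. By symmetry we may take $x_0\in[n,n+1)$ with $n$ large.

*Case 1: $|\Gamma(x_0)|\le4S_{n-2}$.* Choose $v\in\{2,5/2\}$ such that $x_0-v\in[n-2,n-3/2]$. Take $L=2$, and send $x_1$ to a slot of value $v$ within distance $6$ of $\Gamma(x_0)/2$. Then
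$$x_2=v-x_0,\qquad\Gamma(x_2)=0,\qquad|p_2|=|x_1|\le2S_{n-2}+6.$$
By (10) the potential falls by at least $S_{n-2}^3/8-1$. For large $n$ this exceeds $p_2^2/2$, so the move is accepted.

*Case 2: $|\Gamma(x_0)|>4S_{n-2}$.* The bumps in this cell are too small to reach such values, so $x_0=\rho(u)$ lies on a ramp. Moreover $j=\lfloor u/2\rfloor$ satisfies $S_{n-2}\le|j|<S_n$, so the slot required by Lemma 6.1 exists. Taking $L=3$ gives $|x_3|\le4$ and $|p_3|=|x_2|\le n+1$. The final energy is at most $16+(n+1)^2/2\le U(x_0)$, so the move is accepted.

This proves uniform ergodicity.

Now consider MALA with any fixed step-size, started in the interval of $[n,n+1]$ on which the ramps give $U'\ge S_n/2$. With probability tending to one, the proposal has modulus at least $n+2$. By (10) its acceptance probability is then at most $\exp(p^2/2+1-S_{n+1}/8)$. The rejection probability tends to one, and Proposition 3.2(a) applies. $\square$

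### 6.2 Heavy tails

The second target is a sequence of widely separated valleys. A steep wall beside the floor of each valley launches the particle over the neighbouring ridge, and a matching wall in the next valley stops it. The other parts of the construction prevent the chain from sticking on the walls and ridges.

*Construction.* Let $S$ be a large multiple of $8$ and let $\theta\in[0,1/2]$. Define a smooth function $G_{S,\theta}$ on $(-\infty,S]$ which vanishes except as follows.

* *The wall.* On $[-7,-4]$ we have $0\le G\le S$. The intervals $[-7,-6]$ and $[-5,-4]$ are ramps of height $S$, and $G=S$ on $[-6,-5]$.
* *Two zones.* Put $Z_{S/2}=[S/2+1,S/2+4]$ and $Z_S=[S-4,S]$. On $Z_T$ we have $0\le G\le2T$, and
$$G=S-8\ \text{ on }[\tfrac S2+2,\tfrac S2+3],\qquad G=\tfrac S2-3\ \text{ on }[S-3,S-2],\qquad G=2S\ \text{ on }[S-1,S].$$
* *Bumps.* Every other cell $[j,j+1]\subset[7,S]$ has bumps with these values:
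  * the return values of the two ramps, if $j\le S/2$;
  * for $T\in\{S/2,S\}$, the value $T/2$ if $T/2\le j<T$, and the value $T$ if $3T/4\le j<T$;
  * the value $\theta S$, if $j\ge S/2$.

Only the last kind of bump depends on $\theta$. The return values lie in $[-14,-8]$. On $[0,S]$ the function $G$ is positive only beyond $S/4$, and for large $S$
$$\int_0^SG^+\le4\mu S^2+14S\le S^2/2000.\tag{11}$$

Let $S_n=2^{n^3}S_0$ with $S_0$ large, and put $y_0=0$ and $y_{n+1}=y_n+2S_n$. *Valley $n$* consists of the points $y_n+\xi$ with $-S_{n-1}\le\xi\le S_n$. On it we set
$$U'(y_n+\xi)=2\xi-\Gamma_n(\xi),\qquad\Gamma_n(\xi):=G_{S_n,0}(\xi)-G_{S_{n-1},\theta_{n-1}}(-\xi).$$
Valley $0$ extends to $-\infty$, and there the second term is omitted. On both sides of the ridge $y_n+S_n$ the formula gives $U'(x)=2(x-y_n-S_n)$ locally, so $U$ is smooth. We normalise by $U(0)=0$.

It remains to choose $\theta_n$. Put $h_n=U(y_n)$, and let $W_n\in[S_n,3S_n]$ be the integral of the wall of height $S_n$, with $W_{-1}=0$. Then
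$$h_{n+1}-h_n=\int_0^{S_n}(G_{S_n,\theta_n}-G_{S_n,0})+W_{n-1}-W_{n+1}.$$
This is affine in $\theta_n$ and negative at $\theta_n=0$. At $\theta_n=1/2$ it is at least $\mu S_n^2/6-3S_{n+1}$. Since $S_{n+1}/S_n^2\le2^{11}/S_0$, the last quantity exceeds $n$ when $S_0$ is large. We may therefore choose $\theta_n$ so that
$$h_{n+1}-h_n=n.$$

On each side of a valley, the wall only adds to the rise of $U$. So (11) gives, for $\xi$ in valley $n$ and $\xi'$ between $0$ and $\xi$,
$$U(y_n+\xi)-U(y_n+\xi')\ge0.99\,\xi^2-\xi'^2.\tag{12}$$
Hence $U\ge0$ and $e^{-U}$ is integrable. The set $C_n=y_n+[-1,1]$ has mass at least $ce^{-n^2/2}$, while $y_n\ge2^{(n-1)^3}$ for $n\ge1$. Thus $\pi$ has no finite moment of positive order.

**Lemma 6.2.** *There is a $c>0$ such that $P^3(x,C_n)\ge c$ for every $n$ and every $x$ in valley $n$.*

*Proof.* We use (9) in the coordinate $\xi$, starting from $\xi_0=x-y_n$. Each move below has probability bounded below uniformly in $n$ and $\xi_0$.

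*(a) $|\Gamma_n(\xi_0)|\le15$.* Take $L=1$ and $\xi_1\in[-1,1]$. The final energy is at most $h_n+1+\xi_0^2/2$, which by (12) is at most $U(x)+1$. This move reaches $C_n$, whose points are again of type (a).

For all other points we may suppose, after a reflection, that $\Gamma_n(\xi_0)=G_{S,\theta}(\xi_0)>15$. Put $z=\Gamma_n(\xi_0)/2$.

*(b) $\xi_0$ is on a ramp.* Here $7\le\lfloor u/2\rfloor\le S/2$, so Lemma 6.1 applies. It gives $|\xi_3|\le4$ and $|p_3|\le7$. The final energy is at most $h_n+41\le U(x)+41$, and the end point is of type (a).

*(c) $\xi_0\in[-6,-5]$.* Take $L=4$ and $p\in[2,3]$. Then
$$\xi_1=\tfrac S2+p,\qquad\xi_2=S-8-\xi_0,\qquad\xi_3=-3-p,\qquad\xi_4=\xi_0+8,\qquad p_4=3+p.$$
Indeed $\xi_2\in[S-3,S-2]$, $\xi_3\in[-6,-5]$ and $\xi_4\in[2,3]$. The final energy is at most $h_n+27$, and the end point is of type (a).

*(d) $\xi_0\ge S/4$ and $z\le2\xi_0/3$.* This covers every point of a positive bump. Take $L=1$, and send $\xi_1$ to an interval of length $\mu$, within distance $10$ of $z$, on which $\Gamma_n=0$. Then $p_1=-\xi_0$. By (12) the energy changes by at most
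$$\big(\tfrac49+\tfrac12-0.99\big)\xi_0^2+O(S)<0.$$
The end point is of type (a).

The only points left are those of a zone $Z_T$ with $T/2\le z\le T$. For these $|\xi_0-T|\le4$.

*(e) $T/2\le z\le3T/4$.* Take $L=1$, and send $\xi_1$ to a slot of value $T/2$ within distance $10$ of $z$. Then $p_1=T/4-\xi_0$, and the energy changes by at most
$$\big(\tfrac9{16}+\tfrac9{32}-0.99\big)T^2+O(T)<0.$$
The end point is of type (d).

*(f) $3T/4\le z\le T$.* Take $L=2$, and send $\xi_1$ to a slot of value $T$ within distance $10$ of $z$. Then $\xi_2=T-\xi_0\in[-4,4]$ and $p_2=-\xi_1$. The energy changes by at most $(\frac12-0.99)T^2+O(T)<0$, and the end point is of type (a).

The longest route is (e), (d), (a). Shorter routes can be extended by repeating (a). $\square$

**Lemma 6.3.** *There is a $c>0$ such that $P(x,C_{n-1})\ge c$ for all $n\ge1$ and $x\in C_n$.*

*Proof.* Use the coordinate $\xi=y_n-x$, and put $S=S_{n-1}$. Beyond the ridge, the function $\Gamma$ of this coordinate equals $4S-\Gamma_{n-1}(2S-\xi)$. It therefore takes the following values.

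| interval | $[-1,1]$ | $[-6,-5]$ | $S+[-1,1]$ | $2S+[5,6]$ | $2S+[-1,1]$ |
|---|---|---|---|---|---|
| $\Gamma$ | $0$ | $S$ | $2S$ | $3S$ | $4S$ |

With $L=4$ and $p\in[-6,-5]$, formula (9) gives
$$\xi_1=p,\qquad\xi_2=S-\xi_0,\qquad\xi_3=2S-p,\qquad\xi_4=2S+\xi_0,\qquad p_4=p.$$
The end point lies in $C_{n-1}$, and the energy changes by $h_{n-1}-h_n\le0$. $\square$

*Proof of Theorem 2.5(ii).* For $x$ in valley $n$, let $E$ be the event $X_4\in C_{(n-1)\vee0}$. The two lemmas give $\mathbb P_x(E)\ge c$. On $E$ the potential has fallen by at least
$$D(x):=U(x)-h_{(n-1)\vee0}-1,$$
which tends to infinity as $|x|\to\infty$.

In any iteration the potential rises by at most $p^2/2-\log u$, where $u$ is the uniform variable used to accept or reject. Let $Y\ge0$ be the sum of these quantities over four iterations. Its law does not depend on $x$, and we can choose $\lambda>0$ with $\mathbb Ee^{\lambda Y}\le1+c/2$. For $V=e^{\lambda U}$ the ratio $P^4V/V$ is then bounded, and
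$$\frac{P^4V(x)}{V(x)}\le\mathbb E[e^{\lambda Y};E^c]+e^{-\lambda D(x)}\le1-\frac c2+e^{-\lambda D(x)}.$$
By Proposition 3.1, $P^4$ is geometrically ergodic. Since $\Delta_n(x)$ is non-increasing in $n$, so is $P$.

Finally, consider MALA with any fixed step-size, and let $A_n$ be the union of the valleys $m>n$. For each fixed $|\xi|>4$, the walls force $U(y_m+\xi)-h_m\to\infty$ as $m\to\infty$. By (12) and dominated convergence, the proportion of the mass of valley $m$ outside $y_m+[-4,4]$ tends to zero.

Inside these intervals $|U'|\le8$, and the distance to $A_n^c$ is at least $S_n-4$. Hence $\pi(A_n)^{-1}\int_{A_n}P(x,A_n^c)\pi(dx)\to0$ for the MALA kernel, and Proposition 3.2(b) applies. $\square$

## 7. Discussion

### 7.1 Dynamic implementations

With an exact flow, a position-dependent integration time restores geometric ergodicity for a one-dimensional family that includes light tails [11, Section 6]. Theorem 2.1 shows that under **A1** this benefit is lost once the flow is replaced by a fixed splitting integrator. In the setting of Corollary 2.4, no rule for the number of steps improves even the leading constant in $-\log\Delta_n(x)$.

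Our upper bound is proved only for position-independent rules. We have not shown that NUTS attains it.

### 7.2 Scope of the examples

The potentials in Theorem 2.5 oscillate strongly and are tuned to the step-size. They show what a general theorem must assume, and are not meant to resemble statistical models. We do not know whether a single such target can be geometrically ergodic for a whole interval of step-sizes.

### 7.3 Practitioner guidelines

The rates above concern $n\to\infty$ with a fixed step-size. For a small step-size the unstable region has very little mass, and these effects may not be visible in a run of realistic length, in line with [3].

They do affect which guarantees are available. For a quartic potential, the stationary leapfrog estimate of $\pi(\|x\|^2)$ has a mean squared error that is not $O(n^{-\kappa})$ for any $\kappa>0$. Exchanging kicks and drifts in a standard kernel gives a central limit theorem at essentially the same cost.

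Sensitivity to large gradients can also be addressed by changing the kinetic energy [12], using a different proposal [13] or randomising the step-size down to zero [7]. Our lower bound does not apply to those methods.
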